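\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rem}{Remark}
\newcommand{\tp}{^{\top}}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lr}{\mathcal{L}_{n,r}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The worst-case convergence exponent of alternating minimization for Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The speed of the alternating minimization algorithm that approximates an $n\times n$ covariance matrix by a low-rank plus diagonal matrix is studied. We show that the diagonal iterates always converge, with error $O(k^{-n^{-Cn}})$ after $k$ steps. When the rank may grow with $n$, only the constant $C$ can be improved. Indeed, for all large $n$ we construct an exactly decomposable covariance matrix on which, for every initialization near zero, the distance of the iterates from their limit is eventually at least $k^{-n^{-cn}}$. The limit in this example is not an isolated decomposition. With an isolated one, we obtain the lower bound $k^{-2^{-cn}}$.
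\end{abstract}

\section{Introduction}

Fitting a factor model by least squares amounts to approximating a covariance matrix $\Sigma$ of size $n$ by a sum $L+D$ of positive semidefinite matrices, with $L$ of rank at most $r$ and $D$ diagonal. Ciccone, Ferrante and Zorzi \cite{CFZ} do this by minimizing alternately over $L$ and over $D$. They observe very fast convergence in simulations, prove that the diagonal iterates $D_k$ converge under an assumption on the decay of the cost, and point to the convergence rate as a matter for further analysis.

In this work we determine how good a rate can be guaranteed in terms of $n$ alone. The best exponent $\alpha_n$ in a bound $\|D_k-D^*\|=O(k^{-\alpha})$ valid for all inputs of size $n$, where $D^*$ is the limit of the iterates, turns out to be
\begin{equation}\label{main}
\alpha_n=n^{-\Theta(n)}.
\end{equation}
The main contribution is the family of slow examples. In them $\Sigma=L^*+D^*$ holds exactly, $L^*$ has rank exactly $r$, $D^*$ is positive definite, and the algorithm converges to $(L^*,D^*)$ from every small $D_0$, including the principal component start $D_0=0$. The usual source of slow examples, repeated squaring, only gives an exponentially small exponent. To go beyond it we show that $n$ unknown diagonal entries can encode $\Omega(n)$ monomials of polynomially large degree at the same time.

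The rest of the paper has the following structure. Section \ref{prel} states the problem and reviews the literature. The examples are constructed in Section \ref{constr}, and the algorithm is analyzed on them in Section \ref{slow}. Section \ref{upper} proves the matching bound for arbitrary inputs. Section \ref{ap} reads the result in terms of alternating projections.

\subsection{Notation}
We write $\mathbf Q_n$ for the real symmetric matrices of size $n$, $\Lr$ for the positive semidefinite ones of rank at most $r$, and $\mathcal D_n$ for the positive semidefinite diagonal ones. The vector $\diag(X)$ is the diagonal of $X$, and $\Diag(u)$ is the diagonal matrix with diagonal $u$. Inequalities between vectors and the positive part $u_+$ are entrywise, and $\circ$ is the entrywise product. Both the Euclidean and the Frobenius norm are denoted by $\|\cdot\|$. We set $[Q]:=\{0,\dots,Q-1\}$ and write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. The constants $c,C>0$ may change from line to line. Those in exponents such as $n^{-cn}$ are absolute; the others may depend on the instance unless otherwise stated.

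\section{Preliminaries and Problem Definition}\label{prel}

Let $\Sigma\in\mathbf Q_n$ and $1\le r<n$. Starting from $D_0\in\mathcal D_n$, the algorithm of \cite{CFZ} computes
\begin{equation}\label{alg}
\begin{aligned}
L_k&\in\mathop{\rm arg\,min}_{L\in\Lr}\|\Sigma-D_{k-1}-L\|,\\
D_k&=\Diag(d_k),\qquad d_k=(\diag(\Sigma-L_k))_+ .
\end{aligned}
\end{equation}
The minimizers in the first line are obtained from the spectral decompositions of $\Sigma-D_{k-1}$ by keeping the positive parts of the $r$ largest eigenvalues. Ties may be broken arbitrarily. Up to the sign constraints, \eqref{alg} is the classical principal factor method; see \cite{LS}.

We define $\alpha_n$ as the supremum of the $\alpha$ such that, for every $\Sigma\succ0$ of size $n$, every $r$ and every sequence \eqref{alg}, there is a $D^*$ with $\|D_k-D^*\|=O(k^{-\alpha})$. The implied constant may depend on $\Sigma$ and on the sequence.

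Linear rates for alternating schemes are known under transversality \cite{LM} or under statistical assumptions \cite{HB}. Without them, convergence at some power rate is a standard consequence of the \L ojasiewicz inequality \cite{ABRS,NR,Noll}, so the issue here is the value of the exponent. Explicit exponents for rank-constrained problems are given in \cite{YLP,CSZ}; for matrices of size $n$ they are of order $2^{-\Theta(n^2)}$. In the other direction, chains of equations $x_j=x_{j-1}^2$ are the classical examples with exponentially bad exponents (see \cite[Example 1]{BM}), and sharp sublinear examples for the convex semidefinite cone are constructed in \cite{OSW}. We know of no earlier lower bound for \eqref{alg} that deteriorates with the dimension.

The work closest to our construction is that of Tun\c cel, Vavasis and Xu \cite{TVX}. They use Schur complements to encode polynomial systems, with polynomial overhead, as rank minimization with unknown diagonal. We need linear overhead and control of the residual, which Proposition \ref{real} provides. Several other ideas are borrowed. Linear systems with small integer coefficients and solutions of size $n^{\Omega(n)}$ go back to \cite{Has,AV}, but they are too dense for our purpose. Layered graphs in which convexity singles out one path are used in \cite{Hes}, and large minors of path incidence matrices appear in \cite{Bits}. The matrix representation of path sums is classical \cite{Val}, and our shifted Kronecker powers are modelled on the recursion for complementary sequences \cite{Gol}.

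\section{The Proposed Construction}\label{constr}

We first build a small polynomial system that is almost solved along a curve, and then turn it into a factor model.

\subsection{Weighted systems}
We say that a matrix $\Phi(x)$ of polynomials has \emph{size} at most $\mu$ if, near $x=0$,
\begin{equation}\label{size}
\Phi(x)=U(I-XM)^{-1}XV,
\end{equation}
where $U,M,V$ are constant and $X$ is a diagonal matrix of order at most $\mu$ whose diagonal entries are variables, possibly repeated. Size is subadditive under sums and block-diagonal sums, and it does not increase under multiplication by constant matrices.

Consider a finite acyclic digraph in which $\mu$ internal vertices are labelled by variables and every source--sink path meets one of them. Its \emph{path matrix} has an entry for each source and sink, equal to the sum over the connecting paths of the products of their labels. This matrix has size at most $\mu$: let $U$, $M$ and $V$ count the paths with no labelled interior vertex from sources to labelled vertices, between labelled vertices, and from labelled vertices to sinks. In particular, a monomial of degree $j\geq1$ has size at most $j$.

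Give variables $x_0,\dots,x_p$ positive integer weights $\omega_0=1,\omega_1,\dots,\omega_p$, so that $x^\alpha$ has weight $\alpha\cdot\omega$. For an integer $\rho\ge2$, a \emph{system of order $\rho$} is a list of polynomials $\Psi_0,\dots,\Psi_p$, in which every variable occurs, such that:
\begin{itemize}
\item[(i)] for $j\ge1$, $\Psi_j=\kappa_jx^{\alpha_j}-x^{\alpha_j'}+(\text{terms of larger weight})$, where $\kappa_j>0$ and $\alpha_j\cdot\omega=\alpha'_j\cdot\omega\le\rho$;
\item[(ii)] the equations $\zeta_0=0$ and $(\alpha_j-\alpha_j')\cdot\zeta=0$, $1\le j\le p$, force $\zeta=0$;
\item[(iii)] $\Psi_0$ is a monomial of weight $5\rho$.
\end{itemize}
The system has size at most $\mu$ if the $\Psi_j$ are the nonzero entries of a matrix $\Phi$ of size at most $\mu$. For instance,
\begin{equation}\label{squaring}
\Psi_j=x_j-x_{j-1}^2\quad(1\le j\le p),\qquad \Psi_0=x_p^5
\end{equation}
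has order $2^p$ and size at most $3p+5$. Our aim is order $\mu^{c\mu}$ with size $\mu$.

\subsection{A triangular operator}
Let
\[
B_1=\begin{bmatrix}1&1&0&0&0\\0&1&0&1&0\\0&0&0&1&1\\0&0&1&0&1\\1&0&1&0&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}1&1&1&1&1\\1&0&0&0&0\\0&0&0&0&1\\0&1&0&0&0\\0&0&1&0&0\end{bmatrix},
\]
with rows and columns indexed by $[5]$. Direct multiplication shows that $T:=B_2\Diag(1,-1,1,-1,1)B_1$ is lower triangular with diagonal $(2,1,1,-1,1)$.

Fix $h\ge1$ and $Q:=5^h$. Write $a\in[Q]$ as $a=\sum_{i<h}a_i5^i$, and let $\bar a$ be the number with the same $h$ digits in reverse order. For a $5\times5$ matrix $E$, put $E^\otimes_{ba}:=\prod_iE_{b_ia_i}$.

For $0\le\nu\le h$, cut $[0,2Q]$ into $5^\nu$ equal intervals. The odd number $2\bar b+1$ is interior to one of them, whose midpoint is an integer $\beta_\nu(b)$. This midpoint determines, and is determined by, $b\bmod5^\nu$. Moreover $\beta_h(b)=2\bar b+1$, so
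\begin{equation}\label{nearest}
|\beta_\nu(b')-\beta_h(b)|\ge|\beta_\nu(b)-\beta_h(b)|,
\end{equation}
with equality if and only if $b'\equiv b\pmod{5^\nu}$. Let $\nu(j)$ be the exponent of $5$ in $j$, and define for $a,b\in[Q]$
\[
\sigma(a,b):=\sum_{j=a+1}^{Q}\big(\beta_{\nu(j)}(b),\,\beta_{\nu(j)}(b)^2\big),\qquad
S(a,b):=\big(\sigma(a,b),\,-\sigma(\bar b,\bar a)\big)\in\Z^4 .
\]
Note that $\|S(a,b)\|_\infty\le4Q^3$.

\begin{lemm}\label{shift}
Let $0\le i<h$. If $a,a'\in[Q]$ have the same digits in all positions greater than $i$, then $S(a,b)-S(a',b)$ depends on $b$ only through $b_0,\dots,b_{i-1}$.
\end{lemm}
\proof
Say $a'<a$. No $j$ with $a'<j\le a$ is divisible by $5^{i+1}$, which settles the first two coordinates. For the last two, we have $\bar a\equiv\overline{a'}\pmod{5^{h-1-i}}$. Hence only the multiples $j>\bar b$ of $5^{h-i}$ contribute to $\sigma(\bar b,\bar a)-\sigma(\bar b,\overline{a'})$. The set of these multiples depends only on the $i$ leading digits of $\bar b$, which are $b_0,\dots,b_{i-1}$.
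\qed

On real functions on $[Q]\times\Z^4$ define
\begin{align*}
(\mathcal B\xi)(b,w)&:=\sum_a(B_1^\otimes)_{ba}\,\xi(a,w+S(a,b)),\\
(\mathcal A\xi)(a,v)&:=\sum_b(-1)^b(B_2^\otimes)_{ab}\,(\mathcal B\xi)(b,v-S(a,b)).
\end{align*}

\begin{lemm}\label{triang}
The value $(\mathcal A\xi)(a,v)$ equals $T^\otimes_{aa}\xi(a,v)$ plus a sum of at most $Q^2$ terms $\pm\xi(a',v')$ with $a'<a$.
\end{lemm}
\proof
We have $(-1)^b=\prod_i(-1)^{b_i}$ and
\[
(\mathcal A\xi)(a,v)=\sum_{a',b}(-1)^b(B_2^\otimes)_{ab}(B_1^\otimes)_{ba'}\,\xi\big(a',v+S(a',b)-S(a,b)\big).
\]
The terms with $a'=a$ add up to $T^\otimes_{aa}\xi(a,v)$. If $a'>a$, let $i$ be the highest position in which they differ, so that $a_i'>a_i$. By Lemma \ref{shift} the argument of $\xi$ does not depend on $b_i$. Summing over $b_i$ first therefore produces the factor $T_{a_ia'_i}=0$.
\qed

\subsection{Evaluating many monomials at once}
Multiplying variables adds their weights. The next lemma uses this to evaluate the above sums at constant cost each, however many terms they have. Set $\Omega:=\{w\in\Z^4:\|w\|_\infty\le8Q^3\}$, $\Lambda:=81Q^4$ and
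\[
\ell(b,w):=w_2-2\beta_h(b)w_1+41Q^4\in\{1,\dots,\Lambda\},\qquad (b,w)\in[Q]\times\Omega .
\]

\begin{lemm}\label{network}
Let $E\in\{B_1,B_2\}$. Let $x(a,v)$ be a variable for $\mu_0$ pairs $(a,v)\in[Q]\times\Z^4$ and the constant $1$ for the others. Let $\tau_1,\dots,\tau_\Lambda$ be further variables. There is a matrix $(W_{bw})_{b\in[Q],w\in\Omega}$ of size at most $\mu_0+Q|\Omega|$ with
\begin{equation}\label{W}
W_{bw}=\kappa_{bw}\,\tau_{\ell(b,w)}\prod_a x(a,w+S(a,b))^{E^\otimes_{ba}}+\sum_{j>\ell(b,w)}\tau_j\,p_{bwj}(x),
\end{equation}
where $\kappa_{bw}>0$ and the $p_{bwj}$ are polynomials.
\end{lemm}
\proof
We start with a property of $E$.
\begin{itemize}
\item[(R)] Let $c^0,\dots,c^5\in[5]$ with $c^0=c^5$. If for each $l\in[5]$ either $c^l=c^{l+1}$ or $E_{c^l,l}=E_{c^{l+1},l}=1$, then all the $c^l$ are equal.
\end{itemize}
Otherwise the changes would trace a closed trail in the bipartite row--column graph of $E$ which visits columns in increasing order. The graph of $B_2$ is a tree. The graph of $B_1$ is a single cycle with columns in the cyclic order $0,1,3,4,2$, which is increasing in neither direction. This proves (R).

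Put $S(Q,b):=0$. For each $(b,w)\in[Q]\times\Z^4$ take a directed path, called a \emph{track of type $b$}, with one vertex in each layer $a=0,\dots,Q$, at position $w+S(a,b)$. Its vertex in layer $a<Q$ is called a \emph{junction} if $E^\otimes_{ba}=1$. Identify all junctions with the same layer $a$ and position $v$, and label the result by $x(a,v)$ if this is a variable. In layer $Q$, identify all vertices with the same position; those with position in $\Omega$ are the sinks. Finally, add a source for each $b\in[Q]$. For each $w\in\Omega$, join it to the first vertex of the track $(b,w)$ through a new vertex labelled $\tau_{\ell(b,w)}$. Finitely many vertices are reachable from the sources, and we let $W$ be the path matrix.

Consider a path that leaves the source $b$, enters the track $(b,w')$ and ends at the sink $w$. Let $b^j$ be the type of the track that supplies its arc from layer $j-1$ to layer $j$, and let $b^0:=b$. This arc changes the position by $S(j,b^j)-S(j-1,b^j)$. Adding up the first two coordinates of these changes gives
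\[
\ell(b,w')-\ell(b,w)=\sum_{j=1}^Q\Big[\big(\beta_{\nu(j)}(b^j)-\beta_h(b)\big)^2-\big(\beta_{\nu(j)}(b)-\beta_h(b)\big)^2\Big].
\]
By \eqref{nearest}, the path contributes to the last sum in \eqref{W} unless
\begin{equation}\label{cong}
b^j\equiv b\pmod{5^{\nu(j)}},\qquad 1\le j\le Q.
\end{equation}
Assume \eqref{cong}. By Lemma \ref{shift} for $j<Q$, and because $b^Q=b$, every arc changes the position as a track of type $b$ does. Hence $w'=w$, and the path has the same positions as the track $(b,w)$. It remains to show that it meets junctions in the same layers, that is, $E^\otimes_{b^a,a}=E^\otimes_{ba}$ for all $a\in[Q]$.

Fix a digit position $i$, and let $c_j$ be the $i$-th digit of $b^j$. The type can only change at a junction, so either $c_a=c_{a+1}$ or $E_{c_a,a_i}=E_{c_{a+1},a_i}=1$. Let $A<Q$ be a multiple of $5^{i+1}$ and let $l\in[5]$. We have $a_i=l$ for $A+l5^i\le a<A+(l+1)5^i$. Hence $E_{c_a,l}$ is constant for $A+l5^i\le a\le A+(l+1)5^i$, and if this constant is zero then $c_a$ is constant too. By \eqref{cong}, $c_A=c_{A+5^{i+1}}=b_i$. Thus (R) applies to $c^l:=c_{A+l5^i}$ and gives $c^l=b_i$ for all $l$. It follows that $E_{c_a,a_i}=E_{b_i,a_i}$ for every $a$. Multiplying over $i$ proves the claim.

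All paths satisfying \eqref{cong} therefore contribute the first monomial in \eqref{W}, and the track $(b,w)$ is one of them.
\qed

\begin{propo}\label{system}
There is an absolute constant $c>0$ such that, for every sufficiently large $\mu$, there is a system of size at most $\mu$ and order at least $\mu^{c\mu}$.
\end{propo}
\proof
Let $\Omega_0:=\{v\in\Z^4:\|v\|_\infty\le4Q^3\}$ and $m:=Q|\Omega_0|$. Number the pairs $(a,v)\in[Q]\times\Omega_0$ by $i=0,\dots,m-1$, with $a$ nondecreasing. Put $g_i:=Q^2$ if $i$ is the last index with its value of $a$, and $g_i:=1$ otherwise. Define integers $\xi_0=1,\xi_1,\dots,\xi_m$ by
\begin{equation}\label{rec}
\xi_{i+1}=g_i\xi_i+\sgn(T^\otimes_{aa})\,(\mathcal A\xi)(a,v).
\end{equation}
Here $(a,v)$ is the $i$-th pair, $\xi(a,v):=\xi_i$, and $\xi$ vanishes outside $[Q]\times\Omega_0$. By Lemma \ref{triang}, the right side involves only $\xi_0,\dots,\xi_i$.

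We claim that the sequence is nondecreasing and that $\xi_i\ge Q^2\xi(a',v')$ whenever $a'<a$. If this holds up to $i$, Lemma \ref{triang} gives $\xi_{i+1}\ge(g_i-1+|T^\otimes_{aa}|)\xi_i$, which yields the claim for $i+1$. The same inequality gives
\begin{equation}\label{growth}
\xi_m\ge\prod_{a}|T^\otimes_{aa}|^{|\Omega_0|}=2^{hm/5},
\end{equation}
because one fifth of the $hQ$ digits of the elements of $[Q]$ are zero.

Take variables $x_i$ of weight $\xi_i$, $0\le i\le m$. Write $x(a,v):=x_i$ for the $i$-th pair and $x(a,v):=1$ for $v\notin\Omega_0$. Put $\vartheta:=2Q^2\xi_m$ and take variables $\tau_j$ of weight $j\vartheta$, $1\le j\le\Lambda$. The system consists of $\Psi_0:=\tau_\Lambda^{10}$ and three groups of polynomials. The first group is
\begin{equation}\label{g1}
\tau_1-x_m^{2Q^2},\qquad \tau_{j+1}-\tau_1\tau_j\quad(1\le j<\Lambda).
\end{equation}

The second group comes from three applications of Lemma \ref{network}. In each of them, every entry $W_{bw}$ receives a new variable $o$ and one polynomial, as follows.
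\begin{itemize}
\item If the product in \eqref{W} is not constant, $o$ has the weight of that product, the polynomial is $W_{bw}-\tau_{\ell(b,w)}o$, and the \emph{output} is $o$.
\item If the product is $1$, $o$ has the weight of $\tau_{\ell(b,w)}$, the polynomial is $W_{bw}-o$, and the output is the constant $1$.
\end{itemize}
The first application has $E=B_1$ and inputs $x(a,v)$. Call its outputs $y(b,w)$, and put $y(b,w):=1$ for $w\notin\Omega$. Since $\mathcal B\xi$ vanishes outside $[Q]\times\Omega$, the weight of $y(b,w)$ is always $(\mathcal B\xi)(b,w)$. The other two applications have outputs $z^+(a,v)$ and $z^-(a,v)$, corresponding to the products
\[
\prod_{b\text{ even}}y(b,v-S(a,b))^{(B_2^\otimes)_{ab}},\qquad
\prod_{b\text{ odd}}y(b,v-S(a,b))^{(B_2^\otimes)_{ab}}.
\]
These have the form required in \eqref{W} after reversing digits and exchanging the two halves of $\Z^4$. Indeed, the exchange sends $-S(a,b)$ to $S(\bar b,\bar a)$, and $(B_2^\otimes)_{ab}=(B_2^\otimes)_{\bar a\bar b}$.

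The third group has one polynomial for each $i<m$, namely
\begin{equation}\label{g3}
x_{i+1}\,z^-(a,v)-x_i^{g_i}\,z^+(a,v),
\end{equation}
where $(a,v)$ is the $i$-th pair, and $z^+$ and $z^-$ are exchanged if $T^\otimes_{aa}<0$.

The three groups contain one polynomial for each variable other than $x_0$. Every output has weight at most $Q^2\xi_m<\vartheta$, so the last sum in \eqref{W} consists of terms of larger weight. The two monomials in \eqref{g3} have equal weight by \eqref{rec}. Hence (i) and (iii) hold with $\rho:=2\Lambda\vartheta$.

Let $\zeta$ solve the equations in (ii), and set $\zeta(1):=0$. In the second group the factor $\tau_{\ell(b,w)}$ cancels, so $\zeta(z^+)-\zeta(z^-)$ is the image under $\mathcal A$ of the function $\zeta(x(a,v))$. By \eqref{g3} the numbers $\zeta(x_i)$ obey \eqref{rec}, and they vanish because $\zeta(x_0)=0$. Then $\zeta$ vanishes on the $\tau_j$ by \eqref{g1}, and consequently on all the variables $o$. This proves (ii).

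Since $Q|\Omega|\le16m$ and $m\asymp Q^{13}$, the total size is $O(m)$, with absolute constants. Take the largest $h$ for which this bound is at most $\mu$. Then $m\asymp\mu$ and $h\asymp\log\mu$, and \eqref{growth} gives $\rho\ge\mu^{c\mu}$.
\qed

\subsection{From systems to factor models}
In \eqref{size} a variable may be repeated, whereas the diagonal entries in a factor model are independent. We force the repetitions with a quadratic bent function \cite{Rot}.

\begin{propo}\label{real}
Let $\Phi(x)$ have size at most $\mu$ and depend on each of its variables, and let $n\ge32\mu$. There are a matrix $L^*\succeq0$ in $\mathbf Q_n$, of rank $r$ with $1\le r\le32\mu$, and analytic local coordinates $u\mapsto(x,\delta)$ centred at $0\in\R^n$, such that near $0$
\begin{equation}\label{equiv}
\dist\big(L^*+\Diag(u),\Lr\big)\asymp\|\Phi(x)\|+\|\delta\|.
\end{equation}
Moreover, the orthogonal projector $P$ onto $\ker L^*$ has positive diagonal.
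\end{propo}
\proof
We first make \eqref{size} symmetric. With
\[
\hat X=\begin{bmatrix}0&X\\X&0\end{bmatrix},\quad
\hat M=\begin{bmatrix}0&M\tp\\M&0\end{bmatrix},\quad
\hat N=\begin{bmatrix}U\tp&0\\0&V\end{bmatrix},
\]
we have
\begin{equation}\label{sym}
\hat N\tp(I-\hat X\hat M)^{-1}\hat X\hat N=\begin{bmatrix}0&\Phi\\\Phi\tp&0\end{bmatrix}.
\end{equation}

Suppose that $x_j$ occurs $\mu_j$ times in $X$. Choose $H=\mathbb F_2^l\times\mathbb F_2^l$ with $4\mu_j<|H|\le16\mu_j$, and a subset $H_0$ with $\mu_j$ elements. For $g=(g',g'')\in H$ let $q(g):=g'\cdot g''\in\mathbb F_2$. Assign to $x_j$ a block of coordinates of $y\in\R^n$ indexed by $\Gamma:=H\times\mathbb F_2$. On this block write $y=\sum_{\gamma\in\Gamma}\hat y_\gamma\chi_\gamma$, where the $\chi_\gamma$ are the $\pm1$-valued characters of $\Gamma$. With $Y:=\Diag(y)$, the orthonormal vectors $f_\gamma:=|\Gamma|^{-1/2}\chi_\gamma$ satisfy
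\[
f_\gamma\tp Yf_{\gamma'}=\hat y_{\gamma+\gamma'}.
\]
The blocks use at most $32\mu$ coordinates. Put $x_j:=\hat y_{(0,1)}$. Let $\delta$ collect all the other coefficients $\hat y_\gamma$ of all blocks, together with the unused coordinates of $y$.

Let $K:=[K_0\ K_1]$, where $K_\epsilon$ has the columns $f_{(g,\epsilon)}$, $g\in H_0$, of all blocks, ordered like the diagonal of $X$. Let $N_0$ have the columns $f_{(g,q(g))}$, $g\notin H_0$, of all blocks, together with the unit vectors of the unused coordinates. Then
\[
K\tp YK=\hat X+O(\|\delta\|),\qquad N_0\tp YK=O(\|\delta\|),\qquad \|N_0\tp YN_0\|\asymp\|\delta\|.
\]
Only the last relation needs an argument. The entries of $N_0\tp YN_0$ include the unused coordinates and $\hat y_{(0,0)}$, and never $\hat y_{(0,1)}$. For $0\ne s\in H$, the function $g\mapsto q(g)+q(g+s)$ is affine and not constant. It thus takes each value at $|H|/2>2\mu_j$ points, and at one of these both $g$ and $g+s$ lie outside $H_0$. Hence $\hat y_{(s,0)}$ and $\hat y_{(s,1)}$ occur as well.

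Put $G:=K\hat MK\tp$, $N:=[N_0\ \ K\hat N]$ and
\[
\Theta:=(I-YG)^{-1}Y=Y+YK\hat M(I-K\tp YK\hat M)^{-1}K\tp Y.
\]
The first diagonal block of $N\tp\Theta N$ is $N_0\tp YN_0+O(\|\delta\|^2)$, the second is \eqref{sym} up to $O(\|\delta\|)$, and the off-diagonal blocks are $O(\|\delta\|)$. Let the columns of $A_0$ and $A_1$ be orthonormal bases of the range of $N$ and of its orthogonal complement. We obtain
\begin{equation}\label{F}
\|F\|\asymp\|\Phi(x)\|+\|\delta\|,\qquad F:=A_0\tp\Theta A_0 .
\end{equation}

Fix $\lambda$ with $G':=\lambda I-G\succ0$, and define
\[
L^*:=A_1(A_1\tp G'A_1)^{-1}A_1\tp,\qquad y_i:=\frac{u_i}{1+\lambda u_i}.
\]
The range of $L^*$ is supported on the blocks and contains $f_{(g,q(g)+1)}$ for $g\notin H_0$, so $1\le r\le32\mu$. No row of $N_0$ vanishes, so $P=A_0A_0\tp$ has positive diagonal.

With $Z:=\Diag(u)$ we have $\Theta=(I+ZG')^{-1}Z$. Let $L^\dagger$ be the pseudoinverse of $L^*$, and put $\Theta':=(I+ZL^\dagger)^{-1}Z$. By the Woodbury identity, $F':=A_0\tp\Theta'A_0$ is the Schur complement of the leading block of $L^*+Z$ in the basis $[A_1\ A_0]$. Block elimination is a congruence by a matrix tending to $I$ as $u\to0$. By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, it multiplies the ordered eigenvalues by factors tending to $1$. Hence $\dist(L^*+Z,\Lr)\asymp\|F'\|$.

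Finally, $A_1\tp(G'-L^\dagger)A_1=0$, so $G'-L^\dagger=A_0E\tp+EA_0\tp$ for some constant matrix $E$. The identity $\Theta'-\Theta=\Theta'(G'-L^\dagger)\Theta$ now gives
\[
F'-F=F'E\tp\Theta A_0+A_0\tp\Theta'EF.
\]
Since $\Theta$ and $\Theta'$ tend to $0$, we get $\|F'\|\asymp\|F\|$, and \eqref{equiv} follows from \eqref{F}.
\qed

\section{Convergence analysis of the examples}\label{slow}

Fix a system of order $\rho$, with matrix $\Phi$, and apply Proposition \ref{real}. For small $u$, let $R(u)$ be the difference between $L^*+\Diag(u)$ and its projection onto $\Lr$. The gap after the $r$-th eigenvalue makes $R$ analytic, with $R(u)=P\Diag(u)P+O(\|u\|^2)$. The function $f:=\frac12\|R\|^2$ has gradient $\diag(R)$, and we put
\[
\varphi(u):=u-\nabla f(u).
\]
If $\Sigma=L^*+\Diag(d^*)$ and $u_k:=d^*-d_k$ is small, then $\diag(\Sigma-L_{k+1})=d^*-\varphi(u_k)$. Therefore
\begin{equation}\label{orbit}
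u_{k+1}=\varphi(u_k)\qquad\text{whenever}\qquad\varphi(u_k)\le d^*.
\end{equation}
We study the orbits of $\varphi$ first and choose $d^*$ afterwards.

Removing the diagonal of $R(u)$ shows that
\begin{equation}\label{descent}
\|R(\varphi(u))\|^2\le\|R(u)\|^2-\|\nabla f(u)\|^2 .
\end{equation}
The \L ojasiewicz inequality for analytic functions gives $\|\nabla f\|\ge cf^\theta$ near $0$, for some $\theta\in(0,1)$. Together with \eqref{descent} and concavity, it yields $f(u)^{1-\theta}-f(\varphi(u))^{1-\theta}\ge c\|\varphi(u)-u\|$. Summing along an orbit, as in \cite{AMA}, we obtain:
\begin{itemize}
\item[(S)] Orbits starting close enough to $0$ stay in any prescribed neighbourhood of $0$ and converge to a zero of $R$.
\end{itemize}
Let $t(u)$ denote the coordinate $x_0$ of $u$.

\begin{lemm}\label{curve}
There is an analytic curve $\gamma$ with $\gamma(0)=0$, $t(\gamma(t))=t$ and $\|R(\gamma(t))\|\asymp t^{5\rho}$ for small $t>0$. Moreover, put $\Delta(u):=\|u-\gamma(t(u))\|$. If $t=t(u)>0$ is small and $\Delta(u)<t^{\rho+1}$, then
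\begin{equation}\label{eb}
\Delta(u)\le Ct^{-\rho}\|R(u)\|.
\end{equation}
\end{lemm}
\proof
Substitute $x_i=t^{\omega_i}e^{\zeta_i}$, with $\zeta_0=0$. By (i), for $j\ge1$ the function
\[
\Psi_j/x^{\alpha_j'}=\kappa_je^{(\alpha_j-\alpha_j')\cdot\zeta}-1+O(t)
\]
is analytic in $(t,\zeta)$. By (ii), at $t=0$ these $p$ functions have a common zero at which their Jacobian in $\zeta_1,\dots,\zeta_p$ is nonsingular. The implicit function theorem gives an analytic curve $x(t)$ on which $\Psi_1,\dots,\Psi_p$ vanish. Let $\gamma(t)$ be the point with coordinates $(x(t),0)$. Then (iii) and \eqref{equiv} give $\|R(\gamma(t))\|\asymp t^{5\rho}$.

Along the curve, the Jacobian of $\Psi_1,\dots,\Psi_p$ in $x_1,\dots,x_p$ is obtained from the above Jacobian by multiplying row $j$ by $x^{\alpha'_j}$ and dividing column $i$ by $x_i$. Its inverse thus has norm $O(t^{-\rho})$. For $x_0=t$, Taylor's formula gives
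\[
\|\Phi(x)\|\ge ct^\rho\|x-x(t)\|-C\|x-x(t)\|^2 .
\]
Since $\Delta(u)\asymp\|x-x(t)\|+\|\delta\|$, the last term is negligible when $\Delta(u)<t^{\rho+1}$. Now \eqref{eb} follows from \eqref{equiv}.
\qed

Put $\psi(u):=\|R(u)\|/t(u)^{3\rho}$ and consider, near $0$, the open set
\[
\mathcal K:=\{u:\ t(u)>0,\ \ \Delta(u)<t(u)^{\rho+1},\ \ \psi(u)<1\}.
\]
It contains $\gamma(t)$ for small $t>0$. By \eqref{eb}, $\Delta=O(t^{2\rho})$ on $\mathcal K$.

\begin{lemm}\label{cusp}
If $u_0\in\mathcal K$ is close enough to $0$, its orbit stays in $\mathcal K$ and converges to $0$. Furthermore, for all $k\ge1$,
\[
\psi(u_k)\le\max\{\psi(u_0),1/2\},\qquad t(u_k)\ge ck^{-1/(3\rho-1)}.
\]
\end{lemm}
\proof
By (S) it is enough to consider points close to $0$. Let $u\in\mathcal K$, $u^+:=\varphi(u)$, $t:=t(u)$ and $t^+:=t(u^+)$. The step has length $\|\nabla f(u)\|\le\|R(u)\|<t^{3\rho}$. Hence
\begin{equation}\label{tstep}
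t^+=t+O(t^{3\rho}),
\end{equation}
so $t^+>0$ and $\Delta(u^+)=O(t^{2\rho})<(t^+)^{\rho+1}$. If $\psi(u)\le1/4$, then $\psi(u^+)\le1/2$ by \eqref{descent}.

Suppose that $\psi(u)>1/4$. Expanding $R(\gamma(t))$ around $u$, we find
\[
R'(u)[u-\gamma(t)]=R(u)+O(t^{4\rho}),
\]
and the error is $o(\|R(u)\|)$. Taking the inner product with $R(u)$ gives $\|\nabla f(u)\|\Delta(u)\ge\frac12\|R(u)\|^2$. By \eqref{eb}, $\|\nabla f(u)\|\ge ct^\rho\|R(u)\|$. Then \eqref{descent} yields
\[
\|R(u^+)\|\le\|R(u)\|-\frac{\|\nabla f(u)\|^2}{2\|R(u)\|}\le\psi(u)t^{3\rho}-ct^\rho\|\nabla f(u)\|.
\]
On the other hand, $\psi(u)(t^+)^{3\rho}\ge\psi(u)t^{3\rho}-Ct^{3\rho-1}\|\nabla f(u)\|$. For small $t$ it follows that $\psi(u^+)\le\psi(u)$. This proves the invariance of $\mathcal K$ and the bound on $\psi$.

By (S), the orbit converges to a zero $u_\infty$ of $R$. If $t(u_\infty)>0$, then \eqref{eb} gives $u_\infty=\gamma(t(u_\infty))$, where $R$ does not vanish. Hence $t(u_\infty)=0$, and $\Delta<t^{\rho+1}$ forces $u_\infty=0$. Finally, \eqref{tstep} gives $(t^+)^{1-3\rho}\le t^{1-3\rho}+C$, so $t(u_k)^{1-3\rho}=O(k)$.
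\qed

The set $\mathcal K$ is extremely thin. We now show that, for a suitable $d^*$, the algorithm started at $D_0=0$ is led into it.

\begin{lemm}\label{start}
Arbitrarily close to $0$ there is an orbit $u_k\to0$ of $\varphi$ such that $u_0>0$, $u_k<u_0$ for all $k\ge1$, and $u_k\in\mathcal K$ for all large $k$.
\end{lemm}
\proof
Write $\varphi(u)=Ju+\mathcal N(u)$, where $J:=I-P\circ P$ and $\mathcal N(u)=O(\|u\|^2)$. Since $u\tp(P\circ P)u=\|P\Diag(u)P\|^2$, we have $0\preceq J\preceq I$. Let $\Pi$ be the orthogonal projector onto the range of $P\circ P$. Choose $\beta<1$ larger than the spectral norm of $J\Pi$.

The matrix $P\circ P$ is symmetric and entrywise nonnegative, with positive diagonal. By the Perron--Frobenius theorem, each of its irreducible blocks has a positive eigenvector with positive eigenvalue. Concatenating these vectors gives $w>0$ with $0\le J^kw\le\beta^kw$ for all $k$.

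Let $\epsilon>0$ be small. By (S) we can choose an orbit $\tilde u_k$, starting at a point $\gamma(t)$ with $t>0$, such that $\|\tilde u_k\|\le\epsilon^2$ for all $k$ and $\psi(\tilde u_0)\le1/2$. Following the Lyapunov--Perron method, consider the equations
\[
v_k=\epsilon J^kw+\sum_{j<k}J^{k-1-j}\Pi\,\mathcal N_j-\sum_{j\ge k}(I-\Pi)\mathcal N_j,
\]
where $\mathcal N_j:=\mathcal N(\tilde u_j+v_j)-\mathcal N(\tilde u_j)$. Give sequences the norm $\sup_k\beta^{-k}\|v_k\|$. On the ball of radius $2\epsilon\|w\|$ the right side has Lipschitz constant $O(\epsilon)$, so it maps the ball into itself and has a fixed point. This satisfies $v_{k+1}=Jv_k+\mathcal N_k$. Hence $u_k:=\tilde u_k+v_k$ is an orbit, and
\[
u_k=\epsilon J^kw+O(\epsilon^2)\qquad\text{uniformly in }k.
\]
For small $\epsilon$ we obtain $u_0>0$ and $u_k<u_0$ for $k\ge1$.

By Lemma \ref{cusp}, $\tilde u_k\to0$, $t(\tilde u_k)\ge c/k$, $\psi(\tilde u_k)\le1/2$ and $\Delta(\tilde u_k)=O(t(\tilde u_k)^{2\rho})$. Since $v_k$ decays exponentially, $u_k\in\mathcal K$ for large $k$.
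\qed

\begin{propo}\label{lower}
There are absolute constants $c>0$ and $r_0$ with the following property. For all integers $n\ge r_1\ge r_0$ there are a rank $r\le r_1$ and a matrix $\Sigma=L^*+D^*\in\mathbf Q_n$, with $L^*\succeq0$ of rank $r$ and $D^*\succ0$ diagonal, such that for every diagonal $D_0$ with $0\preceq D_0\preceq I$ the sequence \eqref{alg} converges to $(L^*,D^*)$ and
\begin{equation}\label{lb}
\|L_k-L^*\|\ge\|D_k-D^*\|\ge k^{-1/\rho}\qquad\text{for all large }k,
\end{equation}
where $\rho\ge r_1^{\,cr_1}$.

For $p\ge1$ and $n\ge96p+160$ there is also such an example, with $r\le 96p+160$ and $\rho=2^p$, in which $(L^*,D^*)$ is isolated among the exact decompositions of $\Sigma$ with rank at most $r$.
\end{propo}
\proof
Use the system of Proposition \ref{system} with $\mu=\lfloor r_1/32\rfloor$. Take the orbit of Lemma \ref{start}, and set $d^*:=u_0$ and $D^*:=\Diag(d^*)$. By \eqref{orbit}, the algorithm started at $D_0=0$ follows this orbit.

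Choose $k_1$ large. Then Lemma \ref{cusp} applies to all points near $u_{k_1}$, and by (S) their orbits stay entrywise below $d^*$. By continuity of the first $k_1$ steps, there is $\eta\in(0,1)$ such that, for $0\le d_0\le\eta$, the orbit of $d^*-d_0$ stays below $d^*$ and reaches such a point. Hence \eqref{orbit} holds at every step, $D_k\to D^*$, $L_k\to L^*$, and
\[
\|D_k-D^*\|\ge ck^{-1/(3\rho-1)}.
\]
Since $\diag(L_k-L^*)=d^*-d_k$, this gives \eqref{lb}. The algorithm commutes with multiplication of $\Sigma$ and $D_0$ by a positive number, so dividing by $\eta$ gives the stated range of $D_0$.

For the last assertion use the system \eqref{squaring}. Its only zero is $x=0$, so the decomposition is isolated by \eqref{equiv}.
\qed

\begin{rem}\rm
Lemma 5.2 of \cite{CFZ} assumes that the decrease of the cost in the $k$-th diagonal step decays faster than $k^{-2q}$, with $q>1$. This decrease is at least $\|D_k-D_{k-1}\|^2$, so the assumption gives $\|D_k-D^*\|=O(k^{1-q})$. In our example with $r_1=n$, it therefore fails for every $q>1+n^{-cn}$.
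\end{rem}

\begin{rem}\rm
The bound \eqref{lb} is asymptotic, and the range $D_0\preceq I$ is just a neighbourhood of zero after scaling. In the first example the limit is not isolated: the system vanishes whenever all variables other than the outputs do. Accordingly, \eqref{lb} concerns the distance from the limit, and not the distance from the set of all decompositions.
\end{rem}

\section{Convergence analysis for arbitrary inputs}\label{upper}

We now show that nothing essentially slower can happen. We use Kurdyka's curve argument \cite{Kur} and bound the exponent by quantifier elimination, as in \cite{BM}. The additional point is that a step of the algorithm can be described with $O(n)$ variables, even in the presence of ties.

Fix $\Sigma\in\mathbf Q_n$ and a sequence \eqref{alg}. Let $g(d):=\frac12\dist(\Sigma-\Diag(d),\Lr)^2$. Let $\mathcal S(d)$ be the affine hull of the vectors $\diag(\Sigma-L)$, where $L$ ranges over the points of $\Lr$ nearest to $\Sigma-\Diag(d)$. Define
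\[
e(d,s):=g(d)+\tfrac12\|s-s_+\|^2-\tfrac12\|s-d\|^2 .
\]
With $s_k:=\diag(\Sigma-L_k)\in\mathcal S(d_{k-1})$, the cost $e_k:=\frac12\|\Sigma-L_k-D_k\|^2$ equals $e(d_{k-1},s_k)$. Since $d_k$ is the projection of $s_k$ onto a convex set containing $d_{k-1}$, for $k\ge2$ we have
\begin{equation}\label{dec}
e_{k-1}\ge g(d_{k-1})\ge e_k+\tfrac12\|d_k-d_{k-1}\|^2 .
\end{equation}
Let $e_\infty$ be the limit of $e_k$. For $k\ge1$ we have $0\le d_k\le(\diag\Sigma)_+$, so the pairs $(d_{k-1},s_k)$ lie in a closed ball. Let $\mathcal Z$ be the set of pairs $(d,s)$ in this ball with $s\in\mathcal S(d)$, and put
\[
\mathcal P:=\{(e(d,s)-e_\infty,\ \|d-s_+\|):\ (d,s)\in\mathcal Z\}\subset\R^2 .
\]

\begin{lemm}\label{degree}
The set $\mathcal P$ is defined by a Boolean combination of polynomial inequalities of degree at most $\kappa$, where $3\le\kappa\le n^{Cn}$ and $C$ is absolute.
\end{lemm}
\proof
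We use the following case of \cite[Theorem 14.16]{BPR}. If $l$ existential quantifiers are eliminated from a Boolean combination of polynomial inequalities of degree at most $\kappa_0\ge2$, the result can be written with polynomials of degree $\kappa_0^{O(l)}$, whatever the number of inequalities.

Let $X:=\Sigma-\Diag(d)$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ are characterized by $\sum_i\lambda_i^j=\tr X^j$, $1\le j\le n$, and $2g(d)=\|X\|^2-\sum_{i\le r}(\lambda_i)_+^2$.

If $\lambda_r>\lambda_{r+1}$ or $\lambda_r\le0$, the nearest point is unique. It equals $p(X)$ for any polynomial $p$ of degree less than $n$ with $p(\lambda_i)=(\lambda_i)_+$ for $i\le r$ and $p(\lambda_i)=0$ for $i>r$.

Otherwise $\lambda_r=\lambda_{r+1}>0$. Let $i_0$ be the number of eigenvalues larger than $\lambda_r$. Impose interpolation conditions on polynomials $p,q$ of degree less than $n$, so that $p(X)$ keeps exactly these $i_0$ eigenvalues and $\Pi:=q(X)$ is the spectral projector of $\lambda_r$. The nearest points are $p(X)+\lambda_r\Pi'$, where $\Pi'$ is an orthogonal projector of rank $r-i_0$ with range inside that of $\Pi$. Since $0<r-i_0<\operatorname{rank}\Pi$, their affine hull is
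\[
\{p(X)+Z:\ Z=\Pi Z\Pi\in\mathbf Q_n,\ \tr Z=(r-i_0)\lambda_r\}.
\]
The linear map $Z\mapsto\diag(\Pi Z\Pi)$ has the same range as its composition with its adjoint $w\mapsto\Pi\Diag(w)\Pi$. Also, the diagonal determines the trace. In describing $\mathcal S(d)$ we may therefore take $Z=\Pi\Diag(w)\Pi$ with $w\in\R^n$.

Thus $\mathcal P$ is described by a formula of degree at most $2n+1$ in which $d$, $s$, $\lambda$, $w$ and the coefficients of $p$ and $q$ are existentially quantified. These are $6n$ variables.
\qed

\begin{lemm}\label{loj}
If $\epsilon_k:=e_k-e_\infty$ is positive for all $k$, then $\|d_k-d_{k-1}\|\ge c\,\epsilon_k^{1-1/\kappa}$ for all large $k$.
\end{lemm}
\proof
We use standard facts on semialgebraic sets \cite{BCR}. The projection of $\mathcal P$ on the first axis contains the $\epsilon_k$, hence an interval $(0,\epsilon_0)$. On it define $m(\epsilon):=\inf\{y:(\epsilon,y)\in\mathcal P\}$. Choose a semialgebraic curve $(d(\epsilon),s(\epsilon))\in\mathcal Z$ with
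\[
e(d,s)=e_\infty+\epsilon,\qquad\|d-s_+\|\le m(\epsilon)+\epsilon.
\]
After decreasing $\epsilon_0$, the curve and $g(d(\epsilon))$ are $C^1$. The curve is bounded and semialgebraic, so it has finite length.

If $L$ is a nearest point at $d(\epsilon)$, the function $\frac12\|\Sigma-\Diag(\cdot)-L\|^2$ majorizes $g$ and agrees with it at $d(\epsilon)$. Hence $\frac{d}{d\epsilon}g(d)=\langle d-\tilde s,d'\rangle$ for $\tilde s=\diag(\Sigma-L)$. This identity is affine in $\tilde s$, so it also holds for $\tilde s=s(\epsilon)$. Differentiating $e$ along the curve, we get
\[
1=\langle d-s_+,s'\rangle\le(m(\epsilon)+\epsilon)\|s'\|.
\]
Therefore $1/(m(\epsilon)+\epsilon)$ is integrable at $0$. By the Puiseux expansion, $m(\epsilon)\sim c\,\epsilon^\theta$ with $\theta<1$.

The graph of $m$ lies in the boundary of $\mathcal P$. By Lemma \ref{degree}, near $0$ it lies in the zero set of a nonzero polynomial of degree at most $\kappa$. Two monomials of this polynomial must have the same order along the graph, so $\theta$ is a fraction with denominator at most $\kappa$. Thus $\theta\le1-1/\kappa$. Since $\|d_k-d_{k-1}\|\ge m(\epsilon_k)$, the claim follows.
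\qed

\begin{propo}\label{ub}
There is an absolute constant $C$ such that, for every $\Sigma\in\mathbf Q_n$, every $1\le r<n$ and every sequence \eqref{alg}, $D_k$ converges to some $D^*$ and
\[
\|D_k-D^*\|=O\big(k^{-n^{-Cn}}\big).
\]
Consequently $n^{-Cn}\le\alpha_n\le n^{-cn}$ for all large $n$.
\end{propo}
\proof
If some $\epsilon_k$ vanishes, $d_k$ is eventually constant by \eqref{dec}. Otherwise put $\eta:=1-2/\kappa$. By \eqref{dec} and Lemma \ref{loj}, $\epsilon_{k-1}\ge\epsilon_k(1+c\epsilon_k^\eta)$ for large $k$. Hence $\epsilon_k^{-\eta}-\epsilon_{k-1}^{-\eta}$ is eventually bounded below by a positive constant, and $\epsilon_k=O(k^{-1/\eta})=O(k^{-1-2/\kappa})$. By \eqref{dec} and the Cauchy--Schwarz inequality,
\[
\sum_{k<j\le2k}\|d_j-d_{j-1}\|\le\sqrt{2k\epsilon_k}=O(k^{-1/\kappa}).
\]
Summing over $k,2k,4k,\dots$ proves the convergence and the rate. The upper bound on $\alpha_n$ is Proposition \ref{lower} with $r_1=n$.
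\qed

\begin{rem}\rm
If the $r$-th and $(r+1)$-th eigenvalues of $\Sigma-D^*$ differ, the projection onto $\Lr$ is Lipschitz near this matrix, so $L_k$ converges at the same rate. This gap is the condition suggested in Remark 1 of \cite{CFZ}.
\end{rem}

\section{The Alternating Projection Viewpoint}\label{ap}

As noted in \cite{CFZ}, the iteration \eqref{alg} is an alternating projection method. In our examples the constraint $D\succeq0$ is never active after the start. The projections are then those onto the affine space of matrices that agree with $\Sigma$ off the diagonal, and onto a smooth part of $\Lr$. For an affine space that meets the convex cone of all positive semidefinite matrices, the exponent is never smaller than $2^{-n-1}$ \cite{DLW}. Thus the rank constraint makes the worst case strictly slower, although only $n$ entries are free.

The tangent space of $\Lr$ at $L^*$ is $\{X:PXP=0\}$. It contains no nonzero diagonal matrix exactly when $P\circ P\succ0$, that is, when $J=I-P\circ P$ is a strict contraction in the Euclidean norm. In that case convergence to an exact decomposition with $D^*\succ0$ is linear. Our examples therefore violate the tangent space assumption in Proposition 5.1 of \cite{CFZ}, and they measure how much speed can be lost without it.

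The matrix $J$ also appears in \cite[Theorem 2.4]{YA}, where it is stated to be a strict contraction unless $P$ is diagonal. The computation there uses $1-P_{ii}$ in place of the diagonal entry $1-P_{ii}^2$. Already for the $2\times2$ matrix $L^*$ of ones, $J$ has the eigenvalue $1$.

\section{Conclusions}
We have shown that the worst-case convergence exponent of alternating minimization for Factor Analysis, over all covariance matrices of size $n$ and all ranks, is $n^{-\Theta(n)}$. This order is attained by exact models with positive idiosyncratic variances, for all initializations near zero. For isolated exact decompositions, our results place the worst exponent between $n^{-Cn}$ and $2^{-cn}$, and we leave this gap open.

\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. {\em SIAM J. Optim.}, 16:531--547, 2005.

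\bibitem{AV} N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. {\em J. Combin. Theory Ser. A}, 79:133--160, 1997.

\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems. {\em Math. Oper. Res.}, 35:438--457, 2010.

\bibitem{BM} S. Basu and A. Mohammad-Nezhad. Improved effective \L ojasiewicz inequality and applications. arXiv:2211.10034.

\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{CSZ} R. Chen, D. Sun, and L. Zhang. On error bounds for rank-constrained affine matrix sets. arXiv:2510.01709.

\bibitem{CFZ} V. Ciccone, A. Ferrante, and M. Zorzi. An alternating minimization algorithm for Factor Analysis. arXiv:1806.04433.

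\bibitem{DLW} D. Drusvyatskiy, G. Li, and H. Wolkowicz. A note on alternating projections for ill-posed semidefinite feasibility problems. {\em Math. Program.}, 162:537--548, 2017.

\bibitem{Gol} M. J. E. Golay. Complementary series. {\em IRE Trans. Inform. Theory}, 7:82--87, 1961.

\bibitem{HB} W. Ha and R. Foygel Barber. Alternating minimization and alternating descent over nonconvex sets. arXiv:1709.04451.

\bibitem{Has} J. H\aa stad. On the size of weights for threshold gates. {\em SIAM J. Discrete Math.}, 7:484--492, 1994.

\bibitem{Hes} W. Hesse. Directed graphs requiring large numbers of shortcuts. In {\em Proc. SODA}, pages 665--669, 2003.

\bibitem{HJ} R. A. Horn and C. R. Johnson. {\em Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{Bits} How many bits do shortest paths require? Integer weights, real aspect ratios and planar boundary sources. arXiv:2612.47681.

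\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. {\em Ann. Inst. Fourier}, 48:769--783, 1998.

\bibitem{LM} A. S. Lewis and J. Malick. Alternating projections on manifolds. {\em Math. Oper. Res.}, 33:216--234, 2008.

\bibitem{LS} C. Li and A. Shkolnik. On minimum trace factor analysis -- an old song sung to a new tune. arXiv:2402.02459.

\bibitem{Noll} D. Noll. Alternating projections with applications to Gerchberg--Saxton error reduction. arXiv:2104.02161.

\bibitem{NR} D. Noll and A. Rondepierre. On local convergence of the method of alternating projections. arXiv:1312.5681.

\bibitem{OSW} H. Ochiai, Y. Sekiguchi, and H. Waki. Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis. arXiv:2401.15276.

\bibitem{Rot} O. S. Rothaus. On ``bent'' functions. {\em J. Combin. Theory Ser. A}, 20:300--305, 1976.

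\bibitem{TVX} L. Tun\c cel, S. A. Vavasis, and J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

\bibitem{Val} L. G. Valiant. Completeness classes in algebra. In {\em Proc. STOC}, pages 249--261, 1979.

\bibitem{YA} K. Yeon and M. Anitescu. Beyond low rank: fast low-rank + diagonal decomposition with a spectral approach. arXiv:2512.17120.

\bibitem{YLP} P. Yu, G. Li, and T. K. Pong. Kurdyka--\L ojasiewicz exponent via inf-projection. arXiv:1902.03635.

\end{thebibliography}
\end{document}
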